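# On the sample size needed to test randomness against sources with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether symbols from a fixed alphabet are independent and uniform. The alternatives are stationary Markov sources of order $k$, with no assumption of mixing, ergodicity or reversibility. The number $N$ of words of length $k$ is at least the sample size, and the error probabilities are fixed. We construct a serial test, based on repeated words, that is unlikely to accept a sample on which the log-likelihood ratio of the true source exceeds $C\sqrt N\log N$. For samples of size up to $N^{0.51}$ we prove a matching lower bound. Consequently, if $\theta$ is at least $N^{-1/200}$ and bounded away from one, detecting that a share $\theta$ of the entropy of the sample is missing takes a number of symbols of exact order $\sqrt N\log N/\theta$. The logarithm is absent for independent multinomial trials and is caused by slow mixing.

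**Keywords.** Count statistics, goodness-of-fit tests, Markov sources, overlapping words, serial test, sparse multinomial model.

**MSC (2020):** 62G10, 62G20, 62M02

## 1. Introduction

Let $x_{1-k},\dots,x_n$ be symbols from an alphabet of fixed size $b\ge2$. The overlapping words $s_i=(x_{i-k+1},\dots,x_i)$, $0\le i\le n$, called *contexts*, fall into $N=b^k$ cells. We let $k\to\infty$ with $n\le N$. The hypothesis $U$ says that the symbols are independent and uniform. The alternatives form the class $\mathcal M_k$ of all stationary Markov sources of order $k$. Under $P\in\mathcal M_k$ the contexts are a stationary chain with marginal law $\pi$ and kernel $p$. Put

$$\varepsilon(s)=b\sum_{s'}p(s,s')^2-1,\qquad L_n=\sum_{i=1}^n\log\big(b\,p(s_{i-1},s_i)\big).\tag{1.1}$$

Thus $\varepsilon(s)\in[0,b-1]$ is the chi-square distance of the next symbol from uniformity. The log-likelihood ratio $L_n$ is the amount by which the information in the sample falls short of $n\log b$.

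For independent trials the classical tests use the statistics $\sum_s h(\eta_s)$, where $\eta_s$ are the cell frequencies. These include the power divergence statistics and the number of collisions. Their power at chi-square distance $\varepsilon$ is governed by $n\varepsilon/\sqrt N$, so about $\sqrt N/\varepsilon$ observations are needed. Mirakhmedov (2022) compares such tests through the sample sizes they require in very sparse, sparse and dense models. For minimax results see Paninski (2008), Gupta and Price (2022) and Kipnis (2026).

A principal use of these statistics is to test random number generators, and there the cells are filled by overlapping words of one sequence. The resulting *serial tests* were developed by Good (1953), Marsaglia and Zaman (1993) and L'Ecuyer et al. (2002); see Savelov (2025) for recent work on null distributions. Under the alternative the trials are now dependent, and the multinomial theory can fail completely.

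For example, read a de Bruijn cycle from a random position. This source belongs to $\mathcal M_k$ and has $L_n=n\log b$. No context repeats within a period. Hence every statistic with convex $h$ takes its least possible value, and Good's difference of two chi-square statistics equals its null mean.

Our aim is to find the sample size needed against the whole class $\mathcal M_k$. The tests of Maurer (1992) and Ryabko and Monarev (2005) address such sources by compressing the data, which in general takes a sample comparable with the number of words. For estimating the entropy rate, Han et al. (2018) assume reversibility and a bound on the relaxation time.

Tests for Markov chains from a single trajectory were given by Daskalakis et al. (2018), Cherapanamjeri and Bartlett (2019), Wolfer and Kontorovich (2020) and Fried and Wolfer (2022). Apart from a layered model with regular restarts, their bounds are at least of the order of the number of states, and most assume symmetry or reversibility. We know of no earlier guarantee over $\mathcal M_k$ with nearly $\sqrt N$ symbols.

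We show that a deficiency $L_n$ of order $\sqrt N\log N$ can always be detected. We also construct sources which, for $n\le N^{0.51}$, conceal a deficiency of order $\min(n,\sqrt N\log N)$ from every test. A logarithmic price for the lack of mixing is known in the different problem of predicting a Markov chain (Han et al. 2023).

The upper bound uses the block switch of Diaconis and Freedman (1980). The lower bound describes a string by its maximal repeats, as in Arratia et al. (1996), and uses random biases in the manner of Paninski (2008).

Section 2 contains the test and the results. Section 3 contains the proofs and is followed by a conclusion with open problems.

## 2. Main Results

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Positive constants $c,C$ may change from line to line. They may depend on $b,\alpha,\beta$ and on other parameters declared fixed, but not on $k$, $n$ or the source. *All statements are for sufficiently large $k$.*

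**Definition 2.1.** A test *certifies* $\Delta$ if it rejects with probability at most $\alpha$ under $U$, and

$$P\{\text{the test accepts and }L_n\ge\Delta\}\le\beta\quad\text{for every }P\in\mathcal M_k.\tag{2.1}$$

Let $\Delta^*(n,k)$ be the infimum of the values certified by some test. Let $n^*(\theta,k)$ be the least $n$ for which some test certifies $\theta n\log b$. □

If $L_n\ge\Delta$ with probability close to one, then (2.1) is the usual requirement on the power. We use the deficiency of the sample, rather than the entropy rate, because a slowly mixing source can behave perfectly throughout the period of observation.

### 2.1. The test

Let $k\sqrt N\le n\le N$ and let $K\geq 1$ be a constant. Put $w=\lceil K\sqrt N\rceil$, $n'=\lfloor n/2\rfloor$ and

$$I=[3w,\,n'-3w),\qquad J=I+n',\qquad m=|I||J|/N,$$

where intervals consist of integers. Then $m\asymp n^2/N$. Write $\|i\|$ for the distance from $i$ to the nearest multiple of $n'$, and let $Z=\{i\in[0,n]:\|i\|\le5w\}$.

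A *repeat* is a pair $i<j$ with $s_i=s_j$. Let $\mathcal C$ be the set of repeats in $I\times J$, and put

$$D_0=|\mathcal C|,\qquad D_1=\#\{(i,j)\in\mathcal C:s_{i+1}=s_{j+1}\}.$$

The test accepts on the event $\mathcal A$ that the following four conditions hold.

- **(T1)** $|D_0-m|\le K\sqrt m$ and $|bD_1-m|\le K\sqrt m$.
- **(T2)** There is a repeat in $[0,w)\times[n',n'+w)$ and a repeat in $[n'-w,n')\times[2n'-w,2n')$.
- **(T3)** At most $K^3$ repeats have both indices in $Z$, and at most $K^3\sqrt m$ have an index in $Z$.
- **(T4)** There are at most $K^3m$ repeats, and at most $K^3m$ triples of indices with a common context.

All these counts can be found by sorting the contexts.

**Theorem 2.1.** Let $k\sqrt N\le n\le N$. For a suitable $K=K(b,\alpha)$ we have $U(\mathcal A)\ge1-\alpha$, and for every $P\in\mathcal M_k$

$$E_P\Big[\mathbf 1_{\mathcal A}\sum_{i=0}^{n-1}\varepsilon(s_i)\Big]\le Ck\sqrt N.\tag{2.2}$$

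Consequently the test certifies $Ck\sqrt N$. □

### 2.2. The lower bound and the optimal sample size

**Theorem 2.2.** Fix $\theta_0,\gamma\in(0,1)$. There is $c>0$ such that for every $1\le n\le N^{0.51}$ some prior on $\mathcal M_k$ has the following properties.

(i) The prior mixture of the laws of the sample is within $\gamma$ of $U$ in total variation.

(ii) With probability at least $1-\gamma$ over the source and the sample,

$$L_n\ge\min\big(\theta_0\,n\log b,\ ck\sqrt N\big).\qquad\square$$

**Corollary 2.1.** Fix $\theta_0\in(0,1)$. Then

$$\Delta^*(n,k)\asymp\min\big(n,\sqrt N\log N\big)\qquad\text{for }1\le n\le N^{0.51},$$

$$n^*(\theta,k)\asymp\frac{\sqrt N\log N}{\theta}\qquad\text{for }N^{-1/200}\le\theta\le\theta_0.\qquad\square$$

In particular, a randomly chosen source can output $c\sqrt N\log N$ symbols that carry at most one per cent of their nominal entropy and are still nearly indistinguishable from a uniform sample. By then the sample contains of the order of $\log^2N$ repeats.

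For rapidly mixing sources the same test does better by the factor $k$.

**Theorem 2.3.** Fix $c_0\in(0,1)$, and let $l\ge k$ and $l\sqrt N\le n\le N^{3/4}$. Consider the sources in $\mathcal M_k$ whose $l$-step kernel satisfies $c_0\le Np^l(s,s')\le1/c_0$ for all $s,s'$. For these sources the test of Theorem 2.1 satisfies (2.1) with $\Delta=C\sqrt N$. □

## 3. Proofs

We state four lemmas, prove the theorems and the corollary, and then prove the lemmas.

**Lemma 3.1.** In a string of independent uniform symbols, let $E_{v,v'}$ be the event that the windows of length $l$ ending at $v\ne v'$ are equal.

(i) The probability of $E_{v,v'}$ is $b^{-l}$.

(ii) Suppose the windows at $v$ and $u$ are disjoint from those at $v'$ and $u'$. If $u-v=u'-v'$ and $|u-v|<l$, then $E_{v,v'}\cap E_{u,u'}$ has probability $b^{-l-|u-v|}$. In all other cases the two events are independent. □

Fix $P\in\mathcal M_k$. By stationarity the reversed sequence of contexts is a Markov chain, with kernel $\tilde p(s',s)=\pi(s)p(s,s')/\pi(s')$. At contexts of zero probability we let $p$ and $\tilde p$ be uniform on the $b$ successors and predecessors, respectively. A tilde marks any quantity defined from $\tilde p$ instead of $p$.

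Let $\mathcal F_j=\sigma(s_0,\dots,s_j)$. The symbol $O_{\mathcal A}(y)$ denotes a random variable $X$ with $E[|X|\mathbf 1_{\mathcal A}]\le Cy$.

The next lemma is the main tool. It says that, on $\mathcal A$, both visits of a repeat are preceded and followed by typical steps of the chain. This includes the steps after the first visit, although they may affect whether a second visit occurs.

**Lemma 3.2.** Let $1\le l\le k$ and $\omega_i=(s_i,\dots,s_{i+l})$. Let $F(\omega,\omega')$ be a nonrandom function with $|F|\le2$. Suppose that, for every $\omega$ and $s$, it has mean zero when $\omega'$ is a $p$-chain started at $s$. Then

$$\sum_{(i,j)\in\mathcal C}F(\omega_i,\omega_j)=O_{\mathcal A}(\sqrt{lm}),\qquad\sum_{(i,j)\in\mathcal C}F(\omega_j,\omega_i)=O_{\mathcal A}(\sqrt{lm}).$$

The same holds with $\omega_i=(s_i,\dots,s_{i-l})$ and $\tilde p$ in place of $p$. □

Let $\mu$ be the uniform law on contexts, and let $H^2(\mu_0,\mu_1)=\sum(\sqrt{\mu_0}-\sqrt{\mu_1})^2$. Define a Markov kernel $Q$ and functions $u_l$ by

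$$Q(s,s')=\frac{b\,p(s,s')^2}{1+\varepsilon(s)},\qquad u_l(s)=E\min\Big(1,\sum_{i<l}\varepsilon(\xi_i)\Big),$$

where $(\xi_i)$ is a $Q$-chain with $\xi_0=s$.

**Lemma 3.3.** For every $s$,

$$H^2(Q^k(s,\cdot),\mu)+H^2(p^k(s,\cdot),\mu)\le Cu_k(s).$$

The same holds with tildes. □

**Lemma 3.4.** Run a Markov source of order $k$ from any initial law, and let $\sigma$ be independent and uniform on $[0,n_1)$. Then the law of $(s_\sigma,\dots,s_{\sigma+n})$ is within $(n+1)k/n_1$ in total variation of the law of a sample from some $P'\in\mathcal M_k$. □

### Proof of Theorem 2.1

*Step 1. The level.* Lemma 3.1 shows that under $U$ the variables $D_0$ and $D_1$ have means $m$ and $m/b$, and variances at most three times their means. The same variance bound holds for the two counts in (T2), whose means are at least $K^2$.

The counts in (T3) have means at most $CK^2$ and $CK\sqrt m$. The expected number of repeats is at most $Cm$. A triple of indices with a gap of at least $k$ between two consecutive indices has a common context with probability $N^{-2}$. The other triples contribute at most $(n+1)k^2/N$. Since $n\le N$, the expected number of triples is also at most $Cm$.

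These constants do not depend on $K$. By the inequalities of Chebyshev and Markov, $U(\mathcal A^c)\le C/K$. Fix $K$ so that this is at most $\alpha$.

*Step 2. The source is nearly unbiased at repeated contexts.* On $\mathcal A$ put

$$\nu=D_0^{-1}\sum_{(i,j)\in\mathcal C}\delta_{s_j},\qquad\rho=m^{-1/2}.$$

For a nonrandom function $u$ with values in $[0,1]$, let

$$G(u)=\frac b{D_0}\sum_{(i,j)\in\mathcal C}\mathbf 1\{s_{i+1}=s_{j+1}\}\,u(s_{j+1}).$$

Apply Lemma 3.2 with $l=1$, first to average over $s_{j+1}$ and then over $s_{i+1}$. This gives

$$G(u)=\nu\big((1+\varepsilon)Qu\big)+O_{\mathcal A}(\rho).\tag{3.1}$$

Now shift both indices by one. By (T3), up to an error $O(\rho)$, the summand in $G(u)$ can be replaced by $\mathbf 1\{s_{i-1}=s_{j-1}\}u(s_j)$. Two applications of the reversed form of Lemma 3.2 give

$$G(u)=\nu\big((1+\tilde\varepsilon)u\big)+O_{\mathcal A}(\rho).\tag{3.2}$$

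By (T1), $G(1)=1+O(\rho)$. Therefore

$$\nu(\varepsilon)+\nu(\tilde\varepsilon)=O_{\mathcal A}(\rho).\tag{3.3}$$

Comparing (3.1) with (3.2), and repeating the argument in reversed time, we obtain

$$\nu(Qu)-\nu(u)=O_{\mathcal A}(\rho),\qquad\nu(\tilde Qu)-\nu(u)=O_{\mathcal A}(\rho).\tag{3.4}$$

The constants do not depend on $u$.

*Step 3. The source is nearly unbiased at most contexts.* Since $u_l\le\varepsilon+Qu_{l-1}$ and $u_0=0$, relations (3.3) and (3.4) give $\nu(u_k)=O_{\mathcal A}(k\rho)$. Put $\nu'=\nu Q^k$. Telescoping (3.4), and using Lemma 3.3 with the convexity of $H^2$, we get

$$\nu'(u)-\nu(u)=O_{\mathcal A}(k\rho),\qquad H^2(\nu',\mu)=O_{\mathcal A}(k\rho).\tag{3.5}$$

For probability measures $\mu_0,\mu_1$ and $|f|\le1$,

$$|\mu_1(f)-\mu_0(f)|\le\mu_0(f^2)+2H^2(\mu_0,\mu_1).\tag{3.6}$$

This follows from $\mu_1-\mu_0=2\sqrt{\mu_0}(\sqrt{\mu_1}-\sqrt{\mu_0})+(\sqrt{\mu_1}-\sqrt{\mu_0})^2$. Taking $f=u_k/2$ gives $\mu(u_k)\le2\nu'(u_k)+8H^2(\nu',\mu)$. The same reasoning applies in reversed time, so

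$$\mu(u_k)+\mu(\tilde u_k)=O_{\mathcal A}(k\rho).\tag{3.7}$$

*Step 4. A weighted count of repeats is large.* Put

$$\Lambda(s,s')=Np^k(s,s'),\qquad W=(2-\Lambda)_+.$$

Then $0\le W\le2$, $\Lambda W\le1$ and $(W-1)^2\le6(\sqrt\Lambda-1)^2$. Under $\mu\otimes\mu$ the mean of $W$ is at least one. By Lemma 3.3 the mean of $(W-1)^2$ is at most $C\mu(u_k)$.

Let $\mu_1(s,s')=\nu'(s')\tilde p^k(s',s)$. The triangle inequality and Lemma 3.3 give

$$H^2(\mu_1,\mu\otimes\mu)\le2H^2(\nu',\mu)+C\mu(\tilde u_k).$$

Hence (3.5), (3.7) and (3.6) with $f=W-1$ yield $\mu_1(W)\ge1-O_{\mathcal A}(k\rho)$.

We have $\mu_1(W)=\nu'(v)$, where $v(s')=\sum_s\tilde p^k(s',s)W(s,s')$. By (3.5) the same lower bound holds for $\nu(v)$. The reversed form of Lemma 3.2 with $l=k$, together with (T1), now gives

$$\sum_{(i,j)\in\mathcal C}W(s_{j-k},s_j)\ge m-O_{\mathcal A}(k\sqrt m).\tag{3.8}$$

*Step 5. Time spent at biased contexts reduces this count.* For $j\in J$ put

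$$X_j=W(s_{j-k},s_j)\sum_{i\in I}\mathbf 1\{s_i=s_j\}\big(1-\varepsilon(s_i)/b\big).$$

By (3.3) and (3.8), $\sum_jX_j\ge m-O_{\mathcal A}(k\sqrt m)$.

Let $\eta_I(s)$ be the number of visits to $s$ during $I$. Since $\Lambda W\le1$,

$$E[X_j\mid\mathcal F_{j-k}]\le\frac1N\sum_{i\in I}\big(1-\varepsilon(s_i)/b\big),\qquad E[X_j^2\mid\mathcal F_{j-k}]\le\frac2N\sum_s\eta_I(s)^2.$$

The event $\{\sum_s\eta_I(s)^2\le Cn\}$ contains $\mathcal A$, by (T4) and $m\le n$. It belongs to $\mathcal F_{j-k}$ for every $j\in J$. On this event the variables $X_j-E[X_j\mid\mathcal F_{j-k}]$ are orthogonal at lags of at least $k$, so their sum has second moment at most $Ckm$. Thus

$$\sum_{j\in J}X_j\le m-\frac{|J|}{bN}\sum_{i\in I}\varepsilon(s_i)+O_{\mathcal A}(\sqrt{km}).$$

Since $|J|=\sqrt{mN}$, the two bounds give $\sum_{i\in I}\varepsilon(s_i)=O_{\mathcal A}(k\sqrt N)$.

Repeat Steps 4 and 5 in reversed time, exchanging $I$ with $J$ and $p$ with $\tilde p$, but keeping the weight $1-\varepsilon/b$. This gives the same bound for $J$. Only $O(\sqrt N)$ indices lie outside $I\cup J$, so (2.2) follows.

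Finally, $\exp\{L_n-\sum_{i<n}\varepsilon(s_i)\}$ has mean at most one, because $E[bp(s_i,s_{i+1})\mid\mathcal F_i]=1+\varepsilon(s_i)$. Markov's inequality gives

$$P(\mathcal A,\ L_n\ge\Delta)\le\frac2\Delta E\Big[\mathbf 1_{\mathcal A}\sum_{i<n}\varepsilon(s_i)\Big]+e^{-\Delta/2}.\tag{3.9}$$

This proves the last assertion. □

### Proof of Theorem 2.3

Let $\Gamma=\{s_i:i\in I\}$, and put

$$X=\sum_{j\in J}\frac{c_0\,\varepsilon(s_j)\mathbf 1\{s_j\in\Gamma\}}{Np^l(s_{j-l},s_j)},\qquad Y=\frac{c_0|J|}N\sum_{s\in\Gamma}\varepsilon(s).$$

By (3.3), $X=O_{\mathcal A}(\sqrt m)$. Since $l\le w$, the $j$th term of $X$ has conditional mean $Y/|J|$ given $\mathcal F_{j-l}$. It also lies in $[0,b]$. Hence $E[(X-Y)^2\mid\Gamma]\le2lbY$.

For $Y>0$ we have $Y\le2X+(X-Y)^2/Y$. Therefore $Y=O_{\mathcal A}(\sqrt m+l)=O_{\mathcal A}(\sqrt m)$. On $\mathcal A$ there are at most $K^3m\le K^3\sqrt N$ repeated visits, so $\sum_{i\in I}\varepsilon(s_i)=O_{\mathcal A}(\sqrt N)$.

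The assumption implies $c_0\le N\pi\le1/c_0$, and hence $N\tilde p^l\ge c_0^3$. Reversing time gives the same bound for $J$. Now apply (3.9). □

### Proof of Theorem 2.2

If $n\le N^{0.45}$, take a uniformly random cyclic string of length $n+2k$. By Lemma 3.1 its contexts are distinct with probability $1-o(1)$. When they are, reading the string from a random position defines a source in $\mathcal M_k$ with $L_n=n\log b$. This proves the theorem for such $n$.

Assume from now on that $N^{0.45}<n\le N^{0.51}$. Our source will spend a share $\theta$ of its time reciting long random codewords. A return to a recited context would expose it, so it is steered away from such contexts. This causes a shortage of repeated words. A small random bias in the remaining symbols makes up the shortage exactly, at every word length up to $k$. The correction is spread over order $k$ lengths, so the bias has chi-square size only of order $\theta/k$.

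*Step 1. Parameters and writing rules.* Put

$$t=\lfloor k/100\rfloor,\quad k_0=k-t,\quad N_0=b^{k_0},\quad l_0=\lfloor0.65k\rfloor,\quad T=b^{l_0},$$

$$r=\lceil N^{0.41}\rceil,\qquad n_1=\lceil N^{0.52}\rceil,\qquad\theta=\min\Big(\frac{1+\theta_0}2,\ \frac{c_1k\sqrt N}n\Big).$$

Here $c_1$ is a small constant, on which the constants $C$ below do not depend. Define $\zeta$ and $\kappa$ by

$$\frac{\zeta r}{\zeta r+1-\zeta}=\theta,\qquad(1+\kappa)^t=(1-\theta)^{-2}.$$

Then $\zeta\le C/r$ and $\kappa\le C\theta/k$.

A *site* is a window of length $k_0$ in a string, indexed by its last position. A *match* is an ordered pair of distinct sites carrying the same word. A *run of length $R$* is a maximal sequence of matches $(v+l,v'+l)$, $0\le l\le R$. In products over runs, the two orientations of a run are counted once.

Suppose that the current site matches another site, and that the two agree backwards over exactly $k_0+l$ symbols. For a function $S$ with $S(0)=1$, the *$S$-rule* copies the symbol following the other site with probability $S(l+1)/(bS(l))$. Otherwise it chooses uniformly among the remaining symbols. Along a run of length $R$ it contributes the following factor to the density with respect to uniform symbols:

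$$z_S(R)=\frac{bS(R)-S(R+1)}{b-1}.\tag{3.10}$$

This factor does not depend on which side of the run is written first. We use the functions

$$S_+(l)=(1+\kappa)^l,\qquad S_-(l)=\frac{\big(1-(1-\theta)^2(1+\kappa)^l\big)_+}{1-(1-\theta)^2},\qquad S_0(l)=(1+\kappa)^{(l-t)_+},$$

and denote their factors by $z_+,z_-,z_0$. Since $S_-(t)=0$, the $S_-$-rule never lets an agreement reach length $k$. Since (3.10) is linear in $S$,

$$(1-\theta)^2z_++\big(1-(1-\theta)^2\big)z_-=z_0.\tag{3.11}$$

*Step 2. The random source.* The codebook consists of a Poisson number of codewords, with mean $\zeta T$. Each has length $l_0+r$, and its first $l_0$ symbols are its *key*. The codewords are written one after another. Use the $S_-$-rule when the current site matches exactly one earlier site, that site is not at the end of a codeword, and the agreement is shorter than $k$. Otherwise write a uniform symbol.

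Independently, give every word of length $k_0$ a uniform random symbol as its *label*.

The source starts from a uniform context. In context $s$ it uses the first applicable rule below, breaking ties in any fixed way.

- **(R1)** If $s$ occurs in a codeword, not at its end, output the next symbol of that codeword.
- **(R2)** If a suffix of $s$ of length at least $l_0$ begins a codeword, take the longest such suffix and output the next symbol of that codeword.
- **(R3)** If the last $k_0$ symbols occur in a codeword, not at its end, apply the $S_-$-rule to this occurrence.
- **(R4)** With probability $\sqrt{\kappa/(b-1)}$ output the label of the last $k_0$ symbols. Otherwise output a uniform symbol.

Given the codebook and the labels, this is a Markov source of order $k$.

*Step 3. An auxiliary model.* Here the same objects are generated in a different order, with the sample first.

Starting at time $0$, toss independent coins with success probability $\zeta$. After a failure at time $i$, position $i+1$ is *fresh* and the next toss is at time $i+1$. After a success, positions $i+1,\dots,i+r$ form a *stretch* and the next toss is at time $i+r$. The stretch and the preceding $l_0$ positions will hold a *used codeword*. Stop at the first time $n_2\ge n_1$ at which a toss is due.

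Also reserve separate strings for a Poisson number of *spare codewords*, with mean $\zeta T$. The ends of strings and of stretches are called *joints*. Distances between different strings are infinite.

Write $x=(x_{1-k},\dots,x_{n_2})$ from left to right, and then write the spare codewords. When the current site matches an earlier one, use the $S_+$-rule if both are followed by fresh positions, and the $S_-$-rule otherwise. All other symbols are uniform.

Call a time $i$ *watched* if a coin is tossed in $[i,i+k]$. Discard a spare codeword if its key occurs in $x$ ending at a watched time. A discarded codeword is completed with uniform symbols and has no sites. The codebook of the auxiliary model consists of the used codewords and the retained spare ones.

Call a family of strings *$g$-separated* if all matches $(v,v')$ and $(u,u')$ satisfy

$$|v-v'|>5g,\qquad|u-v|\le g\ \Longrightarrow\ u'-v'=u-v\ \text{ and }\ |u-v|<k_0.$$

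Fix an offset $0\le\sigma\le n_1-n$; all estimates are uniform in $\sigma$. An outcome is *good* if the following conditions hold.

- **(G1)** No site of a match is within $2k$ of a joint.
- **(G2)** The string $x$ and the retained spare codewords form a $2k$-separated family.
- **(G3)** The prefix $x'=(x_{1-k},\dots,x_{n_1})$ is $k^2r$-separated. No match inside $x'$ has a site within $k^2r$ of $0$, $\sigma$, $\sigma+n$ or $n_1$.
- **(G4)** Each used key occurs only once in $x$, and the retained spare keys are distinct.

To complete the definition of the model, all later symbols are taken uniform as soon as the symbols already written violate (G1) or (G2).

*Step 4. The outcome is good with probability $1-o(1)$.* Condition on the coins and on the number of spare codewords. With probability $1-o(1)$ the total length is at most $CT$ and there are at most $CT/r$ joints.

Among any $k$ consecutive steps, at most one run is subject to a rule. Hence the conditional density of these symbols, given the past, is at most $2(1+\kappa)^k\le C$. It follows that *an event depending on at most four windows of length at most $k$ has probability at most $C$ times its probability for uniform symbols.*

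By Lemma 3.1, strings of total length $\ell$ therefore fail to be $g$-separated, for $g\ge k$, with probability at most $C(g\ell/N_0+g\ell^3/N_0^2)$. There are at most $n_1/r+1$ stretches. So the failure probabilities of (G1)–(G4) are at most constant multiples of

$$\frac{kT^2}{rN_0},\qquad\frac{kT}{N_0}+\frac{kT^3}{N_0^2},\qquad\frac{k^2rn_1}{N_0}+\frac{k^2rn_1^3}{N_0^2},\qquad\frac{n_1^2}{rT}+\frac T{r^2}.$$

Since $N_0\ge N^{0.99}$, all four are $O(k^2N^{-0.01})$.

*Step 5. The two models agree.* Take a good outcome of positive probability. Suppose it has $a$ successes, $f$ failures, $a'$ retained spare codewords, and $d$ distinct words of length $l_0$ ending at watched times. Then $n_2=ar+f$ and $d\le f+a+k(a+1)$.

Let $\Pi$ be the product over all runs of $z_+(R)$ if both sides are fresh, and of $z_-(R)$ otherwise. Regard the codebook as an unordered set. By Poisson thinning, the outcome has auxiliary probability

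$$\zeta^a(1-\zeta)^f\,b^{-k-n_2}\cdot\zeta^{a'}e^{-\zeta(T-d)}b^{-ra'}\,\Pi.\tag{3.12}$$

Now follow the source of Step 2 along $x$, using this codebook. Every run with a side in a codeword has $R<t$. So a window of length $k$ in a codeword equals no other window. Consequently (R1) applies exactly when the context lies inside a used codeword and is not at its end, and it gives the correct symbol.

By (G4) and the discarding rule, a key ends at a watched time only if that time is a success. Hence (R2) supplies the remaining symbols of each stretch and produces no fresh symbol.

It remains to collect the factors of the runs. By (G1), each side of a run lies entirely in a codeword or entirely among fresh positions.

- A run between two codeword sites contributes $z_-$ when the codebook is written, in any order.
- A run between a codeword site and a fresh site contributes $z_-$ through (R3).
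- All other fresh symbols come from (R4). By (G2), each label is consulted at most twice. On averaging over labels, a label consulted once contributes the factor $1$. A label consulted twice contributes $1+\kappa$ if the two outputs agree, and $1-\kappa/(b-1)$ otherwise. Along a run with two fresh sides these factors multiply to $z_+$.

Thus the same codebook and string have, in Step 2, probability

$$\zeta^{a+a'}e^{-\zeta T}b^{-r(a+a')}\,b^{-k-f}\,\Pi.\tag{3.13}$$

The ratio of (3.13) to (3.12) is

$$e^{-\zeta d}(1-\zeta)^{-f}\ge e^{-\zeta(k+1)(a+1)}=1-o(1).$$

The codebook and the string determine the coins successively, and hence $n_2$. Distinct good outcomes therefore correspond to disjoint events in Step 2. By Step 4, the two joint laws of the codebook and $x'$ are within $o(1)$ in total variation.

*Step 6. A window of the string is nearly uniform.* The time until the next toss is a Markov chain. From any state it is at zero after $r$ steps with probability at least $(1-\zeta)^r\ge c$. It therefore mixes geometrically on the time scale $r$. In equilibrium a position is fresh with probability $1-\theta$.

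Fix $x'$ satisfying (G3). Given the coins, the probability of obtaining $x'$ and a good outcome is at most $U(x')\prod z_\pm(R)$. The product is over the runs inside $x'$. The sign is $+$ exactly when the first sites of both sides are followed by fresh positions.

These first sites are more than $k^2r$ away from each other and from $0$. The joint law of their types is therefore at most $1+o(1)$ times the product of the equilibrium laws. Averaging over the coins and using (3.11), we obtain

$$P_{\rm aux}(x',\text{good})\le(1+o(1))\,U(x')\prod_{\text{runs in }x'}z_0(R).\tag{3.14}$$

Let $y=(x_{\sigma-k+1},\dots,x_{\sigma+n})$, and sum (3.14) over the extensions $x'$ of $y$ that satisfy (G3). One can extend $y$ by the $S_0$-rule, first to the right and then backwards to the left. The factor of a run is the same in either direction. This procedure therefore gives each such extension the density $\prod z_0(R)$, taken over the runs not contained in $y$. Its total mass is one, so

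$$P_{\rm aux}(y,\text{good})\le(1+o(1))\,P^\circ(y).\tag{3.15}$$

Here $P^\circ$ is the law of $n+k$ symbols written with the $S_0$-rule, which is switched off once $2k$-separation fails. By Step 4 and (3.15), the law of $y$ is within $o(1)$ of $P^\circ$.

Under $P^\circ$ a symbol is nonuniform only if the current context has occurred before. Its chi-square distance from uniformity is then at most $\kappa^2$. As in Step 4, the expected number of such symbols is at most $Cn^2/N$. The chain rule for relative entropy gives

$$\mathrm{KL}(P^\circ\|U)\le C\kappa^2n^2/N\le Cc_1^2.$$

By Pinsker's inequality, we can fix $c_1$ so that $P^\circ$ is within $\gamma/2$ of $U$.

*Step 7. Stationarity and the deficiency.* For each codebook and set of labels, replace the source by the stationary source $P'$ of Lemma 3.4. This defines the prior. Since $nk/n_1\to0$, and offsets above $n_1-n$ have probability $o(1)$, Steps 5 and 6 prove (i).

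By the mixing bound of Step 6, the number of stretch positions in $(\sigma,\sigma+n]$ has mean $\theta n+O(r)$ and variance $O(nr)$. Since $\theta^2n/r\to\infty$, this number is $(1+o(1))\theta n$ in probability.

Let $q$ be the kernel that follows (R1) and (R2) and is uniform otherwise. Let $L_n^q$ be the sum in (1.1) with $q$ in place of $p$. By Step 5 and Lemma 3.4, $L_n^q=(1+o(1))\theta n\log b$ in probability under the prior and $P'$.

For each $P'$ we have $E_{P'}e^{L_n^q-L_n}\le1$. Hence $L_n\ge L_n^q-k$ with probability at least $1-e^{-k}$. This proves (ii). □

### Proof of Corollary 2.1

The upper bounds follow from Theorem 2.1 and $L_n\le n\log b$.

For the lower bounds choose $\gamma$ with $2\gamma<1-\alpha-\beta$, and put $\Delta=\min(\theta_0n\log b,ck\sqrt N)$. Under the prior of Theorem 2.2, every test of level $\alpha$ accepts together with $L_n\ge\Delta$ with probability at least $1-\alpha-2\gamma>\beta$. So no test certifies $\Delta$.

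If $n\le ck\sqrt N/(\theta\log b)$ and $\theta$ is in the stated range, then $n\le N^{0.51}$ and $\theta n\log b\le\Delta$. This gives the lower bound for $n^*$. □

### Proofs of the lemmas

**Proof of Lemma 3.1.** Join the positions whose symbols are required to be equal. If the resulting graph is a forest with $e$ edges, the probability is $b^{-e}$. This proves (i), and also (ii) when the shifts $v'-v$ and $u'-u$ are equal.

If the shifts differ, the graph is a bipartite union of two matchings. A cycle would alternate between them, and every two steps would change the position by the same nonzero amount. So there is no cycle, and the graph is a forest with $2l$ edges. □

**Proof of Lemma 3.2.** For $j\in J$ put

$$Y_j=\sum_{i\in I:\,s_i=s_j}F(\omega_i,\omega_j).$$

Then $E[Y_j\mid\mathcal F_j]=0$, $|Y_j|\le2\eta_I(s_j)$, and $Y_j$ is $\mathcal F_{j+l}$-measurable. Define

$$M=\sum_{j\in J}Y_j\,\mathbf 1\Big\{\sum_{j'\in J,\ j'\le j}\eta_I(s_{j'})^2\le3K^3m\Big\}.$$

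The $j$th indicator is $\mathcal F_j$-measurable. Terms at lags of at least $l$ are orthogonal, so $EM^2\le Clm$. Under (T4) all the indicators equal one. This proves the first bound.

For the second bound take a path $\mathbf s\in\mathcal A$. Choose, by a fixed rule, repeats $(i_1,i_3)$ and $(i_2,i_4)$ as in (T2). Exchange the blocks of contexts indexed by $(i_1,i_2]$ and $(i_3,i_4]$, and call the result $\mathbf s^*$. It has the same initial context and the same transition counts as $\mathbf s$. Thus $P(\mathbf s^*)=P(\mathbf s)$, and $\mathbf s^*$ satisfies (T4).

This map is at most $K^6$-to-one. Indeed, $\mathbf s$ can be recovered from $\mathbf s^*$ and the new cut points

$$i_1,\qquad i_1+i_4-i_3,\qquad i_1+i_4-i_2,\qquad i_4.$$

They form two repeats of $\mathbf s^*$ whose indices satisfy $\|i\|\le2w$. The exchange moves each index by a multiple of $n'$, up to an error of at most $2w$. So by (T3), any path in the image has at most $K^3$ such repeats.

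The value $M(\mathbf s^*)$ is the sum of $F(\omega_j,\omega_i)$ over the repeats of $\mathbf s$ in $(I+d)\times(J+d')$, for some $|d|,|d'|<w$. The windows involved meet no cut point, since $l\le k\le w$. By (T3), this sum differs from the required one by at most $C\sqrt m$. Finally,

$$\sum_{\mathbf s\in\mathcal A}P(\mathbf s)\,|M(\mathbf s^*)|\le K^6E|M|\le C\sqrt{lm}.$$

For the reversed statements, form the martingale with the reversed chain, exchanging $I$ and $J$, and use the same block switch. □

**Proof of Lemma 3.3.** Let $B$ be either $p$ or the kernel that is uniform on successors. For a successor $s'$ of $s$ we have $|bp(s,s')-1|\le\sqrt{b\varepsilon(s)}$. Bounding relative entropy by chi-square distance gives

$$\mathrm{KL}\big(Q(s,\cdot)\,\|\,B(s,\cdot)\big)\le C\varepsilon(s).$$

Consider $k$ steps from $s$ that follow $Q$ until the sum of $\varepsilon$ over the contexts already left reaches one, and follow $B$ afterwards. Let $\lambda$ be the law of the endpoint.

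The sum accumulated under $Q$ is at most $b$, so the chain rule gives $\mathrm{KL}(\lambda\|B^k(s,\cdot))\le Cu_k(s)$. The switch occurs with probability at most $u_k(s)$, so $\lambda$ is within $u_k(s)$ of $Q^k(s,\cdot)$ in total variation. Hence

$$H^2\big(Q^k(s,\cdot),B^k(s,\cdot)\big)\le Cu_k(s).$$

For the uniform kernel, $B^k(s,\cdot)=\mu$. The triangle inequality completes the proof. The reversed case is identical. □

**Proof of Lemma 3.4.** After $n_1$ steps append the $k$ symbols of $s_0$. This closes the path into a loop. Let $V(s,s')$ be the expected number of transitions from $s$ to $s'$ in the loop, and put $V(s)=\sum_{s'}V(s,s')$. The row and column sums agree. Therefore

$$\pi'(s)=\frac{V(s)}{n_1+k},\qquad p'(s,s')=\frac{V(s,s')}{V(s)}$$

define a source $P'\in\mathcal M_k$.

Let $V_0(s)$ be the contribution of the first $n_1$ steps to $V(s)$. Then $p'(s,\cdot)\ge p(s,\cdot)V_0(s)/V(s)$. So the total variation distance between $p'(s,\cdot)$ and $p(s,\cdot)$ has $\pi'$-mean at most $k/n_1$. Also, $\pi'$ is within $k/n_1$ of $V_0/n_1$, which is the law of $s_\sigma$. Couple the initial contexts and then the $n$ steps. □

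## Conclusion

We have carried the question of the required sample size from independent multinomial trials to the overlapping words of a stationary source with finite memory. The alphabet and the error probabilities are fixed throughout.

*Samples with $n\le N^{0.51}$.* The least deficiency that can be certified has exact order $\min(n,\sqrt N\log N)$. Where this is smaller in order than $n$, it is attained by a test built from counts of repeats.

*Samples with $N^{0.51}<n\le N$.* The upper bound $C\sqrt N\log N$ remains valid. We do not know how far the logarithm persists. The exponent $0.51$ has not been optimized, but the construction matches only pairwise repeats, and triple repeats appear near $n=N^{2/3}$.

Two further problems remain open. One is the exact constant, together with its dependence on $\alpha\to0$, which would give the intermediate efficiency of serial tests over $\mathcal M_k$. The other is to obtain Theorem 2.1 for an arbitrary initial law, since our proof uses stationarity to reverse time.
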